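# The Flow LP Has the Best Bifactor Gap among Small Cost-Independent Relaxations of the k-Disjoint Restricted Shortest Paths Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be a digraph whose edges carry nonnegative costs and delays. The $k$-disjoint restricted shortest paths (kRSP) problem asks for the cheapest $k$ edge-disjoint $st$-paths of total delay at most $D$. Guo obtained the bifactor ratio $(2,2)$ by rounding the flow LP of this problem. More generally, whenever $1/\alpha+1/\beta\le1$, this LP yields paths of delay at most $\alpha D$ and cost at most $\beta$ times its value.

We prove that, when $k$ is part of the input, no small relaxation does better. We allow all linear and semidefinite relaxations whose constraints depend on the graph, the delays, $D$ and $k$, but not on the costs. For an absolute constant $\delta>0$ and all large $n$, we give an acyclic digraph with $2n+2$ vertices, delays in $\{0,1\}$ and $k=n$ with the following property. If $\alpha,\beta\ge1$ and $1/\alpha+1/\beta\ge1+n^{-\delta}$, then for a suitable $D$ every such relaxation with guarantee $(\alpha,\beta)$ has size greater than $2^{n^\delta}$. In particular, up to this size $(2,2)$ cannot be improved to $(2-\epsilon,2)$ or $(2,2-\epsilon)$ for any fixed $\epsilon>0$, and under a strict delay bound the integrality gap exceeds $n^\delta$.

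**Keywords:** $k$-disjoint restricted shortest paths, bifactor approximation, integrality gap, extended formulation, semidefinite programming.

## 1 Introduction

We study the limits of convex relaxations for the following problem.

**Definition 1** (kRSP). *We are given a digraph $G=(V,E)$, distinct vertices $s,t$, an integer $k$, costs and delays $c,d:E\to\mathbb R_{\ge0}$, and a bound $D\ge0$. A* path system *is the edge set $F$ of $k$ edge-disjoint $st$-paths. It is* feasible *if $d(F)\le D$. The task is to find a feasible path system of minimum cost $c(F)$.*

A rounding algorithm pays for its output with the value of a relaxation. One may therefore hope to improve its ratio by adding valid inequalities, auxiliary variables or semidefinite constraints. The next definition allows all three.

**Definition 2.** *Fix $(G,s,t,k,d,D)$ with at least one feasible path system. A* relaxation of size $r$ *is a set*
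$$\mathcal K=\{\Pi(Y):Y\in\mathcal A,\ Y\succeq0\}\subseteq\mathbb R^E$$
*containing the incidence vector of every feasible path system. Here $\mathcal A$ is an affine space of real symmetric $r\times r$ matrices and $\Pi$ is an affine map. Put $\mathrm{val}(c)=\inf_{x\in\mathcal K}c\cdot x$. For $\alpha,\beta\ge1$, the relaxation* achieves $(\alpha,\beta)$ *if for every $c\ge0$ some path system $F$ satisfies*
$$d(F)\le\alpha D\qquad\text{and}\qquad c(F)\le\beta\,\mathrm{val}(c).$$

An LP with $r$ inequalities, including $x\ge0$, and any number of auxiliary variables and equations is a special case: put its slacks on the diagonal of $Y$. The Sherali–Adams and Lasserre hierarchies and formulations on time-expanded networks are all covered. The set $\mathcal K$ need not be efficiently constructible, but it is chosen before the costs. Some such restriction is necessary, since otherwise the single inequality $c\cdot x\ge\mathrm{OPT}$ would close the gap.

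### 1.1 Related Work

For $k=1$ the problem has an FPTAS [14]. For $k=2$, Orda and Sprintson [19] gave trade-offs between delay and cost. Guo [6] treated general $k$ by rounding the flow LP. He obtained the ratio $(2,2)$, refined it so that the two factors sum to at most $2$, and announced a ratio $(1,\ln n)$ based on cycle cancellation. Guo, Liao, Shen and Li [7] later gave a $(1+\epsilon,2+\epsilon)$-approximation, whose analysis compares directly with an optimal solution. Recently Zhao, Tao and Xiao [24] gave an FPTAS for every fixed $k$.

Size lower bounds for relaxations rest on the factorization theorem of Yannakakis [23] and its semidefinite and approximate versions [5,1]. For perfect matching in general graphs, exponential bounds are known for LPs [21,2] and, by a recent preprint of OpenAI [18], for SDPs. Lee, Raghavendra and Steurer [11] showed how to obtain SDP size bounds from sum-of-squares degree bounds. Kothari and Lin [10] and Pelleriti and Pokutta [20] recently proved much stronger bounds for constraint satisfaction problems.

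The closest result to ours is by Jia, Svensson and Yuan [8]. They show that the convex hull of the bipartite perfect matchings with a prescribed number of red edges has exponential linear extension complexity. That polytope is a face of a kRSP polytope, so exact LP descriptions of kRSP are large. Their inequalities come from vertex labelings and express a parity condition on the number of red edges. They do not address a constant-factor loss in cost or delay. Kelk and Stamoulis [9] study Sherali–Adams gaps for maximum matchings with color bounds. We know of no earlier constant bifactor lower bound for general relaxations of kRSP, even linear ones.

### 1.2 Our Technique and Results

The flow LP achieves every pair with $1/\alpha+1/\beta\le1$ (Proposition 3). Our main result, Theorem 7 with Corollary 8, is the converse when $k$ is part of the input. For every other fixed pair $\alpha,\beta\ge1$, a relaxation in the sense of Definition 2 needs size $2^{|V|^{\Omega(1)}}$ in the worst case.

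Thus the factor $2$ in both rounding results of [6] is optimal among these relaxations. Ratios such as $(1,\ln n)$, or $(1+\epsilon,2+\epsilon)$ for small $\epsilon$, cannot be proved against the value of any of them. The result is unconditional. It limits relaxations and not algorithms: our instances have $0/1$ costs and delays, and exact matching [16] solves them in randomized polynomial time.

In our instances the cost function hides a level in $\{0,\dots,L\}$ at each vertex, and every path system must climb $L$ levels in total. An edge of delay $1$ climbs one level for free, while any other climb costs $1$. So delay less than $L$ forces cost at least $1$. The flow LP certifies the lower bound $1-D/L$, and we show that no small relaxation certifies noticeably more.

Following the plan of [11], we first turn a small relaxation into an approximate sum of squares of low degree. For this we carry a weighted Gram matrix of Fourier coefficients through the coordinates one at a time, as is done in [18]. The estimate in [18] loses a factor exponential in the number of coordinates. We cannot afford this, because our degree bound is only a small power of that number. We avoid the loss with a matrix entropy potential and the superadditivity argument known from random access codes [17]. The resulting lemma is applied once to the path systems and once to the cost functions.

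We then prove the degree bound. A comparison of small and large slacks, an idea from [21], reduces the certificate to terms that involve one level each. A distribution that occasionally puts many delayed edges on one level defeats all these terms at once.

Section 2 gives the construction and derives the main result from two lemmas. Sections 3 and 4 prove the lemmas, and Section 5 concludes.

## 2 A Tight Lower Bound for Relaxations of the kRSP Problem

The flow LP of [6] is
$$\min\{c\cdot x:\ x\text{ is an }st\text{-flow of value }k,\ \ 0\le x\le1,\ \ d\cdot x\le D\}.\tag{1}$$
Its guarantee follows from a standard averaging argument.

**Proposition 3.** *LP (1) achieves $(\alpha,\beta)$ whenever $1/\alpha+1/\beta\le1$.*

*Proof.* By integrality of the flow polytope, an optimal solution of (1) is the mean of a random $0/1$ flow $F$ of value $k$. Markov's inequality gives $\Pr[d(F)>\alpha D]<1/\alpha$ and $\Pr[c(F)>\beta\,\mathrm{val}(c)]<1/\beta$. Some $F$ avoids both events, and it contains a path system. ∎

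**The instances.** The digraph $G_n$ consists of $s$, $t$, a set $U$ of $n$ left vertices and a set $U'$ of $n$ right vertices. There are edges of delay $0$ from $s$ to each vertex of $U$ and from each vertex of $U'$ to $t$. For every $u\in U$ and $u'\in U'$ there are two *middle* edges from $u$ to $u'$: a *fast* one of delay $0$ and a *slow* one of delay $1$. We take $k=n$. A path system is then a perfect matching between $U$ and $U'$ with a choice of speed for each pair.

From now on $n$ is sufficiently large, and $O(\cdot)$ hides absolute constants. Put
$$h=\lfloor n^{1/2000}\rfloor,\qquad L=h^7,\qquad g=h^{40},$$
and let $D$ be an integer with $0\le D<L$. We write $[m]=\{1,\dots,m\}$ and use $\mathbf 1[\cdot]$ for indicators.

A *labeling* is a map $\lambda:U\cup U'\to\{0,\dots,L\}$ such that, for each level $j$,
$$|\lambda^{-1}(j)\cap U'|-|\lambda^{-1}(j)\cap U|=\mathbf 1[j=L]-\mathbf 1[j=0].$$
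Let $c_\lambda(e)=1$ if $e=(u,u')$ is a middle edge with $\lambda(u')-\lambda(u)>d(e)$. All other edges have cost $0$.

**Lemma 4.** *Under $c_\lambda$, every path system of delay less than $L$ costs at least $1$, the optimum is $1$, and LP (1) has value at least $1-D/L$.*

*Proof.* Every middle edge $e=(u,u')$ satisfies $\lambda(u')-\lambda(u)\le d(e)+Lc_\lambda(e)$. A flow $0\le x\le1$ of value $n$ sends one unit through each vertex of $U\cup U'$. Summing with weights $x_e$ gives $L\le d\cdot x+L\,c_\lambda\cdot x$. This proves the first and last claims, as the costs are integers.

For a feasible system of cost $1$, use only fast edges. Match one left vertex of level $0$ to a right vertex of level $L$, and match all other vertices within their levels. ∎

**Configurations.** We will follow the levels at the ends of
$$T=D+2g(2L+1)\le h^{48}$$
edges of a path system, called *terminals*. The first $D$ terminals are slow and the others are fast. A *configuration* is a vector $y=(y_1,\dots,y_T)$, where $y_i=(y_i^-,y_i^+)\in\{0,\dots,L\}^2$ lists the levels at the tail and head of terminal $i$. It is *balanced* if
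$$|\{i:y_i^-=j\}|=g,\qquad|\{i:y_i^+=j\}|=g+\mathbf 1[j=L]\qquad\text{for all }j\in[L].$$
Its cost is
$$X(y)=|\{i:y_i^+-y_i^->\mathbf 1[i\le D]\}|.$$
A function on a product set, with values in a Euclidean space, has *degree at most $h$* if it is a sum of functions that each depend on at most $h$ coordinates.

The next two lemmas contain the main work. Their proofs are postponed to Sections 3 and 4.

**Lemma 5.** *Let $0\le\gamma\le1$. Suppose that a relaxation for $(G_n,D)$ of size at most $2^{\sqrt h}$ has $\mathrm{val}(c_\lambda)\ge\gamma$ for every labeling $\lambda$. Then there is a vector-valued function $q$ of degree at most $h$ such that*
$$\big|\,\|q(y)\|^2-(X(y)-\gamma)\,\big|\le1/n\qquad\text{for every balanced }y.\tag{2}$$

**Lemma 6.** *If $0\le\gamma\le1$ and a function $q$ of degree at most $h$ satisfies (2), then $\gamma\le1-D/L+O(1/h)$.*

Let $\delta=1/5000$. We have not tried to optimize this constant.

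**Theorem 7.** *Let $n$ be sufficiently large and let $0\le D<L$ be an integer. For every relaxation for $(G_n,D)$ of size at most $2^{n^\delta}$, there is a cost function $c\in\{0,1\}^E$ such that every path system of delay less than $L$ costs at least $1$, while*
$$\mathrm{val}(c)\le1-D/L+n^{-2\delta}.$$
*For this $c$ the optimum is $1$ and LP (1) has value at least $1-D/L$.*

*Proof.* Choose $\lambda$ minimizing $\gamma=\mathrm{val}(c_\lambda)$, and put $c=c_\lambda$. Lemma 4 gives $\gamma\le1$ and all claims except the displayed one. That claim is trivial if $\gamma<0$. Otherwise it follows from Lemmas 5 and 6, because $n^\delta\le\sqrt h$ and $1/h=o(n^{-2\delta})$. ∎

**Corollary 8.** *Let $n$ be sufficiently large, and let $\alpha,\beta\ge1$ satisfy $1/\alpha+1/\beta\ge1+n^{-\delta}$. For $D=\lceil L/\alpha\rceil-1$, no relaxation for $(G_n,D)$ of size at most $2^{n^\delta}$ achieves $(\alpha,\beta)$. In particular this holds for $(\alpha,\beta)=(1,n^\delta)$.*

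*Proof.* Take $c$ from Theorem 7. Since $\alpha D<L$, every path system of delay at most $\alpha D$ costs at least $1$. On the other hand,
$$\mathrm{val}(c)\le1-1/\alpha+1/L+n^{-2\delta}<1/\beta.\qquad∎$$

The bound does not rely on parallel edges or on single expensive edges. Replace every middle edge by a path of $n$ edges that share its cost and delay equally. Averaging the coordinates along each such path maps a relaxation for the new graph to a relaxation for $G_n$ with the same size and values. Hence Corollary 8 holds for a simple graph on $O(n^3)$ vertices in which each edge costs at most $\mathrm{OPT}/n$. Deleting the edges that cost more than the optimum therefore does not help.

The same graph gives the bound for internally vertex-disjoint paths in undirected graphs, since each of the $n$ paths must then contain exactly one vertex of $U$ and one of $U'$.

## 3 Proof of Lemma 5

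All matrices are real, and $\|\cdot\|$ is the Frobenius norm. Random choices are uniform unless stated otherwise.

Let $Z$ be a finite set, and fix an orthonormal basis $(\psi_\theta)$ of $L^2(Z)$ with $\psi_0=1$. Expand a function $P$ on $Z^m$ in the product basis. For $S\subseteq[m]$, let $P_S$ collect the terms whose nonconstant factors occur exactly at the coordinates in $S$. The parts $P_S$ are orthogonal. Each depends only on $z_S$ and is a signed sum of $2^{|S|}$ conditional expectations of $P$.

The first lemma concerns a matrix that depends on $m$ long lists. If only one entry of each list is revealed, its conditional mean has a square root concentrated on low degrees.

**Lemma 9.** *Let $\Sigma$ be a finite set, $Z=[N]\times\Sigma$, $C\ge2$ and $\Lambda=1+\ln r+m\ln(C|Z|)$. Assume $N\ge4C\Lambda$. For $a\in(\Sigma^N)^m$ let $A(a)$ be a symmetric $r\times r$ matrix with $0\preceq A(a)\preceq I$. For $z=((\rho_i,\sigma_i))_{i\in[m]}\in Z^m$ put*
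$$\bar A(z)=\mathbb E[A(a)\mid a_i(\rho_i)=\sigma_i\text{ for all }i].$$
*Then there is a matrix-valued function $P$ on $Z^m$ with*
$$P(z)^{\mathsf T}P(z)=\bar A(z)\qquad\text{and}\qquad\sum_SC^{|S|}\,\mathbb E\|P_S\|^2\le3r.$$

*Proof.* For positive semidefinite $Y,Y'$ with $\operatorname{range}Y\subseteq\operatorname{range}Y'$, put
$$\varphi(Y)=\operatorname{tr}(Y\ln Y),\qquad\Delta(Y,Y')=\operatorname{tr}(Y\ln Y-Y\ln Y'-Y+Y').$$
We use three facts about the relative entropy $\Delta$.

- It is jointly convex in $(Y,Y')$ [13].
- A random $Y\succeq0$ satisfies $\mathbb E\varphi(Y)-\varphi(\mathbb EY)=\mathbb E\Delta(Y,\mathbb EY)$.
- We have $\Delta(Y,Y')\ge\|\sqrt Y-\sqrt{Y'}\|^2$. Expanding in eigenbases of $Y$ and $Y'$ reduces this to the scalar inequality $u\ln(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$.

*One list.* Let $\Gamma(a)\succeq0$ depend on a single list $a\in\Sigma^N$, and assume $C\operatorname{tr}\Gamma(a)\le e^{\Lambda-1}$ for all $a$. Put
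$$\bar\Gamma=\mathbb E\Gamma,\qquad\chi=\mathbb E\varphi(\Gamma)-\varphi(\bar\Gamma),\qquad\Gamma_{(\rho,\sigma)}=\mathbb E[\Gamma\mid a(\rho)=\sigma].$$
Let $Y_\rho=\mathbb E[\Gamma\mid a(1),\dots,a(\rho)]$. Then $\chi=\sum_{\rho=1}^N\mathbb E\Delta(Y_\rho,Y_{\rho-1})$. In the $\rho$th term, fix $a(\rho)$ and average over the earlier entries. By joint convexity, this term is at least $\mathbb E_\sigma\Delta(\Gamma_{(\rho,\sigma)},\bar\Gamma)$. Hence
$$\mathbb E_{z\in Z}\big\|\sqrt{\Gamma_z}-\sqrt{\bar\Gamma}\big\|^2\le\chi/N.\tag{3}$$

Write $\sqrt{\Gamma_z}=\sum_\theta Q_\theta\psi_\theta(z)$. The $Q_\theta$ are symmetric, and $\sum_\theta Q_\theta^2=\bar\Gamma$. Let $H=\sum_{\theta\ne0}Q_\theta^2$. Its trace is the variance of $\sqrt{\Gamma_z}$, so (3) gives $\operatorname{tr}H\le\chi/N$.

Let $Q$ be the block row with blocks $Q_0$ and $\sqrt C\,Q_\theta$ for $\theta\ne0$. Let $v(z)$ be the column vector with entries $1$ and $\psi_\theta(z)/\sqrt C$ for $\theta\ne0$. The matrix $\Gamma'=Q^{\mathsf T}Q$ satisfies
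$$\Gamma_z=(v(z)\otimes I)^{\mathsf T}\,\Gamma'\,(v(z)\otimes I).\tag{4}$$
It has the same nonzero eigenvalues as $QQ^{\mathsf T}=\bar\Gamma+(C-1)H$. In particular,
$$\operatorname{tr}\Gamma'\le C\operatorname{tr}\bar\Gamma\le e^{\Lambda-1}\qquad\text{and}\qquad\operatorname{tr}\Gamma'\le\operatorname{tr}\bar\Gamma+C\chi/N.$$
The ordered eigenvalues of $QQ^{\mathsf T}$ are at least those of $\bar\Gamma$, and $u\ln u$ has derivative at most $\Lambda$ on $(0,e^{\Lambda-1}]$. Therefore
$$\varphi(\Gamma')\le\varphi(\bar\Gamma)+C\Lambda\chi/N\le\mathbb E\varphi(\Gamma)-\chi/2.$$
Combining the last two displays,
$$\operatorname{tr}\Gamma'+\frac{2C}N\varphi(\Gamma')\le\mathbb E\Big[\operatorname{tr}\Gamma+\frac{2C}N\varphi(\Gamma)\Big].\tag{5}$$

*All lists.* Start with $\Gamma^{(0)}=A$. For each fixed $(a_{i+1},\dots,a_m)$, apply the construction to $\Gamma^{(i-1)}$ as a function of $a_i$, and call the result $\Gamma^{(i)}(a_{i+1},\dots,a_m)$. The trace assumption holds at every step, since by induction $\operatorname{tr}\Gamma^{(i)}\le rC^i\le e^{\Lambda-1}$.

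The final matrix $\Gamma^{(m)}$ is constant and has order $r'=r|Z|^m\le e^\Lambda$. Let $\tau$ be its trace. Applying $u\ln u\ge-u\ln r'-1/(er')$ to its eigenvalues gives $\varphi(\Gamma^{(m)})\ge-\Lambda\tau-1$. Also $\operatorname{tr}A\le r$ and $\varphi(A)\le0$. Iterating (5), we obtain
$$\tau\le r+\frac{2C}N(\Lambda\tau+1)\le r+\frac{\tau+1}2,$$
so $\tau\le3r$. Define
$$P(z)=\sqrt{\Gamma^{(m)}}\,\big(v(z_m)\otimes\dots\otimes v(z_1)\otimes I\big).$$
Iterating (4) gives $P^{\mathsf T}P=\bar A$. By the definition of $v$, we have $\sum_SC^{|S|}\mathbb E\|P_S\|^2=\tau$. ∎

We also need the factorization theorem [23,5,1], with a rescaling as in [3]. We include the short proof.

**Lemma 10.** *Under the hypothesis of Lemma 5, there are symmetric matrices $0\preceq A_F\preceq I$ and $0\preceq B_\lambda\preceq rnI$ of order $r\le2^{\sqrt h}+1$ such that*
$$\operatorname{tr}(A_FB_\lambda)=c_\lambda(F)-\gamma$$
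*for all feasible path systems $F$ and all labelings $\lambda$.*

*Proof.* Restrict to the smallest face of the semidefinite cone that contains all feasible $Y$. Then $\mathcal A$ contains a positive definite matrix. Strong duality gives $B\succeq0$ and $\mu\ge0$ with $c_\lambda\cdot\Pi(Y)-\gamma=\operatorname{tr}(YB)+\mu$ on $\mathcal A$. Take $B_\lambda=B\oplus\mu$ and $A_F=Y_F\oplus1$, where $Y_F$ represents $F$.

Restrict these matrices to the span of the ranges of the $A_F$, and let $r$ be its dimension. Choose a matrix of largest determinant in the convex hull of the $A_F$. Make it the identity by a congruence, and apply the dual congruence to the $B_\lambda$. First-order optimality gives $\operatorname{tr}A_F\le r$. Also $\operatorname{tr}B_\lambda\le n$, since this trace is now an average of values $c_\lambda(F)-\gamma$. Finally, divide each $A_F$ by $r$ and multiply each $B_\lambda$ by $r$. ∎

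We now prove Lemma 5 in four steps.

**Step 1: realizing a configuration.** Each terminal has a left *port*, its tail, and a right port, its head. Write $y_p$ for the level that a configuration $y$ gives to port $p$.

Let $N_1=T^4$. Create a *slot* $(p,j,\iota)$ for each port $p$, level $j\in\{0,\dots,L\}$ and index $\iota\in[N_1]$. This slot has level $j$ and lies on the same side as $p$. Add one extra left slot of level $0$ and one extra right slot of level $L$. Each side then has $m_1=T(L+1)N_1+1\le T^6$ slots. Put $N_2=m_1^2$.

A *naming* $b$ assigns a vertex of $U$ to each left slot and a vertex of $U'$ to each right slot. If $b$ is injective, give each named vertex the level of its slot, and give all other vertices level $0$. This is a labeling $\lambda$, and we put $B(b)=B_\lambda$. If $b$ is not injective, put $B(b)=0$.

A path system will be described by a pair $(\omega,a)$. Here $\omega$ assigns to each port a vertex on its side, and $a$ assigns to each left slot $e$ a list $a_e\in(U\times U')^{N_2}$. Call $(\omega,a)$ *proper* if all $2(T+m_1N_2)$ vertices occurring in it are distinct. A proper pair defines a path system $F$ as follows.

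- The vertices at the two ports of terminal $i$ are joined by a slow edge if $i\le D$, and by a fast edge otherwise.
- Every pair in every list is joined by a fast edge.
- The remaining vertices are matched by fast edges, according to some fixed rule.

Then $d(F)=D$, and we put $A(\omega,a)=A_F$. For improper pairs put $A(\omega,a)=0$. A random pair is proper with probability
$$\vartheta\ge1-(T+m_1N_2)^2/n\ge1-4h^{1728}/n\ge1/2.$$

For a balanced $y$, perform the following experiment.

1. Choose $\iota_p\in[N_1]$ for each port $p$. Call the slots $(p,y_p,\iota_p)$ *taken* and all other slots *free*. Since $y$ is balanced, each level has equally many free slots on the two sides, and this number does not depend on $y$ or $\iota$.
2. Choose a level-preserving bijection $\pi$ from the free left slots to the free right slots.
3. Independently choose a naming $b$, and put $\omega(p)=b(p,y_p,\iota_p)$.
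4. Independently choose $\zeta_e=(\rho_e,\sigma_e)\in[N_2]\times(U\times U')$ for each left slot $e$. Put $z_e=(\rho_e,(b(e),b(\pi(e))))$ if $e$ is free, and $z_e=\zeta_e$ if $e$ is taken.
5. Choose the lists $a$ subject to $a_e(\rho_e)$ being the second component of $z_e$, for every $e$.

Write $\mathbb E_y$ for expectation in this experiment, and put $\|Y\|_y=(\mathbb E_y\|Y\|^2)^{1/2}$.

Given $(\iota,\pi)$, each value of $b$ is used exactly once in $(\omega,z)$. Hence $(\omega,z)$ is uniform, and so is $(\omega,a)$. If $(\omega,a)$ is proper, then $b$ is injective. In that case the terminals have the levels prescribed by $y$, and every other middle edge of $F$ joins two vertices of equal level. Thus $c_\lambda(F)=X(y)$, and
$$\mathbb E_y\operatorname{tr}\big(A(\omega,a)B(b)\big)=\vartheta\,(X(y)-\gamma).\tag{6}$$

**Step 2: low degree in $\pi$.** For each $\omega$, apply Lemma 9 to $A(\omega,\cdot)$ with $m=m_1$, $N=N_2$ and $C=2$. Its hypothesis holds because $\Lambda=O(m_1\log n)$. Call the resulting factor $P(\omega,z)$. Averaging over $a$ in (6) gives
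$$\big\|P\sqrt B\big\|_y^2=\vartheta\,(X(y)-\gamma).$$
Let $P'=\sum_{|S|\le h_1}P_S$. Since $(\omega,z)$ is uniform, a suitable $h_1=O(\log(rn))$ gives
$$\big\|(P-P')\sqrt B\big\|_y\le(3r^2n\,2^{-h_1})^{1/2}\le n^{-2}.\tag{7}$$

We next separate $b$ from $\pi$ in $P'$. Let $\Phi(b)$ be the $0/1$ column vector indexed by the partial namings of at most $2h_1$ slots, which records the ones that agree with $b$. Its length is $K=n^{O(h_1)}$. Put $\pi_{ef}=1$ if $e$ is free and $\pi(e)=f$, and $\pi_{ef}=0$ otherwise.

Expand $P_S(\omega,z)$ by cases, one case for each $e\in S$. Either $e$ is taken, which has indicator $1-\sum_f\pi_{ef}$, or there are $f,u,u'$ with $\pi_{ef}=1$, $b(e)=u$ and $b(f)=u'$. Once these cases are specified, the value of $P_S$ depends only on $(\omega,\zeta)$. The indicator of their conditions on $b$ is one entry of $\Phi(b)$. Consequently
$$P'(\omega,z)=R(\omega,\zeta,\pi)\,(\Phi(b)\otimes I),$$
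where $R$ is a polynomial of degree at most $h_1$ in the $\pi_{ef}$, with matrix coefficients depending only on $(\omega,\zeta)$.

There are $n^{O(h_1)}$ choices of $S$ and of the cases. Moreover $\|P_S\|\le2^{|S|}\sqrt r$ pointwise, since $\|P\|^2\le r$. So $\|R\|\le n^{O(h_1)}\sqrt r$ on every outcome of the experiment.

**Step 3: low degree in $y$.** Put $B'(b)=\Phi(b)\Phi(b)^{\mathsf T}\otimes B(b)$. This matrix has order $Kr$ and satisfies $0\preceq B'\preceq KrnI$. We have
$$\big\|P'\sqrt B\big\|_y^2=\mathbb E_y\operatorname{tr}(RB'R^{\mathsf T}).$$
Given $(\iota,\omega,\zeta,\pi)$, the naming $b$ is uniform subject to $b(p,y_p,\iota_p)=\omega(p)$ for all ports $p$. Thus one entry is revealed in each of $2T$ lists of length $(L+1)N_1$, over an alphabet of size $n$.

Average $B'/(Krn)$ over the names of the two extra slots, and apply Lemma 9 with
$$m=2T,\qquad N=(L+1)N_1,\qquad C=16T^2(L+1).$$
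The hypothesis holds because $\ln(Kr)=O(h_1\log n)=o(T)$, so that $\Lambda=O(T\log n)$. After rescaling we obtain a function $W$ of the $2T$ coordinates $((y_p,\iota_p),\omega(p))$ such that
$$\big\|P'\sqrt B\big\|_y=\big\|WR^{\mathsf T}\big\|_y,\qquad\mathbb E\|W_S\|^2\le\Theta C^{-|S|},\qquad\text{where }\Theta=3K^2r^2n.$$

In the last expectation the levels $y_p$ are also uniform. Fixing the $|S|$ levels on which $W_S$ depends increases it by a factor of at most $(L+1)^{|S|}$. Since $(\iota,\omega)$ is uniform in our experiment, $\|W_S\|_y\le\sqrt\Theta\,(4T)^{-|S|}$. For $W'=\sum_{|S|\le h_2}W_S$ it follows that
$$\|W-W'\|_y\le\sqrt\Theta\sum_{i>h_2}(2T)^i(4T)^{-i}\le\sqrt\Theta\,2^{-h_2}.$$
By the pointwise bound on $R$, a suitable $h_2=O(h_1\log n)$ gives $\|(W-W')R^{\mathsf T}\|_y\le n^{-2}$.

With (7), this shows that $\|W'R^{\mathsf T}\|_y$ is within $2n^{-2}$ of $\sqrt{\vartheta(X(y)-\gamma)}\le\sqrt n$. Hence, for every balanced $y$,
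$$\Big|\,\vartheta^{-1}\big\|W'R^{\mathsf T}\big\|_y^2-(X(y)-\gamma)\Big|\le1/n.\tag{8}$$

**Step 4: averaging over $\pi$.** The law of $(\iota,\omega,\zeta)$ does not depend on $y$, but the law of $\pi$ does. Fix $(\iota,\omega,\zeta)$ and write
$$W'R^{\mathsf T}=\sum_JR_J(y)\,\pi_J,\qquad\pi_J=\prod_{(e,f)\in J}\pi_{ef}.$$
Here $J$ ranges over the level-preserving matchings with at most $h_1$ pairs of slots, and each $R_J$ has degree at most $h_2$ in $y$.

Consider any set $\mathcal F$ of slots that has, on each side and level, the prescribed number of free slots. Let $M_{\mathcal F}$ be the Gram matrix with entries $\mathbb E[\pi_J\pi_{J'}]$. It is indexed by the matchings $J,J'$ inside $\mathcal F$, and $\pi$ is a random level-preserving bijection on $\mathcal F$.

Suppose two such sets both contain the slots of $J$ and $J'$. Then some bijection between them preserves sides and levels and fixes those slots. It carries one Gram matrix to the other, and hence does the same for their positive semidefinite square roots. Thus the entry $\mu(J,J')$ of $\sqrt{M_{\mathcal F}}$ does not depend on $\mathcal F$. Put $\mu(J,J')=0$ if no $\mathcal F$ contains both matchings.

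Let $f_J(y)$ indicate that all slots of $J$ are free. As $\iota$ is fixed, it depends on at most $2h_1$ terminals. Define
$$q_{J'}(y)=\sum_J\mu(J,J')f_J(y)f_{J'}(y)R_J(y).$$
For every balanced $y$, the identity $(\sqrt{M_{\mathcal F}})^2=M_{\mathcal F}$ gives
$$\sum_{J'}\|q_{J'}(y)\|^2=\mathbb E_\pi\big\|W'R^{\mathsf T}\big\|^2.$$
Each $q_{J'}$ has degree at most $h_2+4h_1=O(\sqrt h\log n)$, which is at most $h$ for large $n$.

Let $q$ list the entries of all the $q_{J'}$, for all $(\iota,\omega,\zeta)$, each multiplied by $\sqrt{\Pr[\iota,\omega,\zeta]/\vartheta}$. Then (8) becomes (2). This proves Lemma 5. ∎

## 4 Proof of Lemma 6

Write $(u)_r=u(u-1)\cdots(u-r+1)$. In this section $m=3h$.

We begin with three tools. The first is the harmonic decomposition underlying Blekherman's theorem on symmetrized squares; see [4] and [12].

**Lemma 11** ([4,12]). *Let $h\le M/2$. There is a finite family of real functions $H$ on $\{0,1\}^M$, each with an order $r(H)\in\{0,\dots,h\}$, with the following properties.*

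1. *Every polynomial of degree at most $h'\le h$ equals $\sum_{r(H)\le h'}H(v)\,q_H(|v|)$ on the cube, where $q_H$ is a univariate polynomial of degree at most $h'-r(H)$.*
2. *If $v$ is uniform among the points of Hamming weight $u$, then $\mathbb E[HH']=0$ for $H\ne H'$, and $\mathbb E[H^2]=(u)_{r(H)}(M-u)_{r(H)}$.*

The functions of order $r$ are a suitably scaled orthogonal basis of the homogeneous harmonic multilinear polynomials of degree $r$.

The second tool is interpolation at the squares, as in the dual polynomial for OR [22].

**Lemma 12.** *If $f$ is a real polynomial of degree less than $m$, $B>0$ and $0\le\xi\le B$, then $|f(\xi)|\le2\sum_{i=1}^m|f(Bi^2)|$.*

*Proof.* The Lagrange coefficient of the node $Bi^2$ at $\xi$ has absolute value at most
$$\prod_{j\in[m],\,j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le2.\qquad∎$$

The third tool is an integer random variable with mean about $\kappa<1$ which, when tested against nonnegative polynomials of low degree, behaves as if it were always at least $\kappa$.

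**Lemma 13.** *Let $0<\kappa<1$ and $z^*=14hm^2$. There is a distribution $\nu$ on $\{0,\dots,z^*\}$ with mean at most $\kappa+1/h$ such that*
$$\mathbb E_{Z\sim\nu}[(Z-\kappa)f(Z)]\ge0$$
*for every polynomial $f$ of degree at most $2h$ that is nonnegative on $\{0,\dots,z^*\}$.*

*Proof.* For $i\in[m]$ put $z_i=14hi^2$ and $a_i=2/(z_i-1)$. Their sum $a=\sum_ia_i$ is at most $1/(2h)$. Apply Lemma 12 at $\xi=0$ to the polynomial $(f(z)-f(1))/(z-1)$. This gives
$$f(0)\le(1+a)f(1)+\sum_ia_if(z_i).$$
Give the points $0$, $1$ and $z_i$ probabilities proportional to
$$\frac1\kappa,\qquad\frac{1+a}{1-\kappa},\qquad\frac{a_i}{z_i-\kappa},$$
respectively. Then
$$\mathbb E[(Z-\kappa)f(Z)]=\kappa\,\nu(0)\Big(-f(0)+(1+a)f(1)+\sum_ia_if(z_i)\Big)\ge0.$$
For $f=1$ the same identity gives $\mathbb EZ-\kappa=2a\kappa\,\nu(0)\le1/h$. ∎

Now let $q$ satisfy (2).

**Step 1: symmetrization.** Describe the slow terminals by a vector $w\in\{0,\dots,L\}^D$. Terminal $i$ has levels $(0,0)$ if $w_i=0$, and levels $(j-1,j)$ if $w_i=j\ge1$. For $j\in[L]$ let $Z_j=|\{i:w_i=j\}|$, and put $Z_{L+1}=0$.

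Split the fast terminals into $2L+1$ groups of size $2g$. A fast terminal is either *inactive*, with levels $(0,0)$, or *active*, with the levels shown below. For an integer $x$ with $1\le x\le9h^{18}$, activate a random subset of each group, independently, with the following sizes.

| Group | Levels when active | Number of active terminals |
|---|---|---|
| jump group | $(0,L)$ | $x$ |
| down group $j\in[L]$ | $(j,j-1)$ | $Y_j=x-1+Z_j$ |
| flat group $j\in[L]$ | $(j,j)$ | $g-Y_j-Z_{j+1}$ |

All these numbers lie in $[0,2g]$. Level $j\in[L]$ has exactly $g$ tails. For $1\le j<L$ it has $Z_j+Y_{j+1}+(g-Y_j-Z_{j+1})=g$ heads, and level $L$ has $Z_L+x+(g-Y_L)=g+1$ heads. So the configuration $y$ is balanced, and $X(y)=x$.

Write $q$ as a sum of terms, each a function of some entries of $w$ times a monomial in the activity bits, involving at most $h$ terminals in all. Expand each monomial group by group, using Lemma 11 with $M=2g$. The numbers in the table are affine in $x$ and the $Z_j$, and each $Z_j$ has degree one in $w$. Hence
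$$q=\sum_{\mathbf H}\mathbf H\cdot q_{\mathbf H}(x,w).$$
Here $\mathbf H$ is a product of one function from Lemma 11 for each group, with total order at most $h$. The coefficient $q_{\mathbf H}$ is a polynomial of degree at most $h$ in $x$, and it has degree at most $h$ in $w$.

By orthogonality, the mean of $\|q\|^2$ for given $(x,w)$ is
$$\sum_{\mathbf H}\|q_{\mathbf H}(x,w)\|^2\prod_{\text{groups}}(u)_r(2g-u)_r,$$
where $u$ is the number of active terminals in the group and $r$ is the order of its factor in $\mathbf H$. Every term is nonnegative.

Replace $(2g-u)_r$ by $(2g)^r$ in the jump and down groups. Replace $(u)_r(2g-u)_r$ by $g^{2r}$ in the flat groups. In each term this changes at most $2h$ linear factors, each by a relative amount $O(h^{18}/g)$. By (2) the sum is $O(h^{18})$, so it changes by $O(h^{37}/g)=O(h^{-3})$. Collecting terms, we get
$$\sum_{\mathbf r}(x)_{r_0}\prod_{j=1}^L(x-1+Z_j)_{r_j}\;\sigma_{\mathbf r}(x,w)=x-\gamma+O(h^{-3})\tag{9}$$
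for all $w$ and all integers $1\le x\le9h^{18}$. The sum is over $\mathbf r=(r_0,\dots,r_L)$ with $|\mathbf r|=\sum_jr_j\le h$. Each $\sigma_{\mathbf r}$ has degree at most $2h$ in $x$ and in $w$. As a sum of squares, it is nonnegative for every *real* $x$.

**Step 2: removing the terms with $|\mathbf r|\ge2$.** Fix $w$, and let $t_{\mathbf r}(x)$ be the term of (9) indexed by $\mathbf r$. Let $1\le x\le2m^2$ be an integer, and put $x_i=h^{16}i^2$ for $i\in[m]$.

The product of falling factorials in $t_{\mathbf r}$ is at most $(2L)^{|\mathbf r|}$ at $x$, and at least $(x_i/2)^{|\mathbf r|}$ at $x_i$. Apply Lemma 12 to $\sigma_{\mathbf r}(\cdot,w)$. Since $4L\le x_i$, for $|\mathbf r|\ge2$ we get
$$t_{\mathbf r}(x)\le2\sum_{i=1}^m\Big(\frac{4L}{x_i}\Big)^2t_{\mathbf r}(x_i).$$
By (9), $\sum_{\mathbf r}t_{\mathbf r}(x_i)\le2x_i$. The terms with $|\mathbf r|\ge2$ therefore sum to $O(L^2/h^{16})=O(h^{-2})$ at $x$.

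Write the sum of the remaining terms as
$$p(x,w)=\sigma_*(x,w)+x\,\sigma_0(x,w)+\sum_{j=1}^L(x-1+Z_j)\,\sigma_j(x,w).$$
We have shown that $p(x,w)=x-\gamma+O(h^{-2})$ for the integers $1\le x\le2m^2$. Its degree in $x$ is at most $2h+1<m$. Lemma 12 with $B=1$ now gives
$$p(\xi,w)=\xi-\gamma+O(1/h)\qquad\text{for all }w\text{ and all }\xi\in[0,1].\tag{10}$$
For the integers $2\le x\le2m^2$, equation (9) also gives $\sum_{j=1}^L\sigma_j(x,w)\le(x+1)/(x-1)\le3$. By Lemma 12 with $B=2$,
$$\sum_{j=1}^L\sigma_j(\xi,w)\le6m\qquad\text{for all }w\text{ and all }\xi\in[0,1].\tag{11}$$

**Step 3: choosing the slow terminals.** Put $\kappa=D/L-2/h$. If $\kappa\le0$, the lemma follows from $\gamma\le1$. Otherwise take $\nu$ from Lemma 13 and set $\xi=1-\kappa$.

Draw $Z_1,\dots,Z_L$ independently from $\nu$. Their sum has mean at most $D-L/h=D-h^6$ and variance at most $Lz^*=O(h^{10})$. By Chebyshev's inequality, the event
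$$\mathcal B=\Big\{\sum_jZ_j>D-z^*\Big\}$$
has probability $O(h^{-2})$. Now condition on $\sum_jZ_j\le D$, after which $\mathcal B$ still has probability $O(h^{-2})$. Choose $w$ uniformly among the vectors with the counts $Z_j$.

Fix $j\in[L]$, and let $\mathcal E_j$ be the event $\sum_{i\ne j}Z_i\le D-z^*$. Reveal the positions and values of all entries of $w$ that are not in $\{0,j\}$. This information determines whether $\mathcal E_j$ holds.

Suppose that it does. At least $z^*$ positions remain, so the conditioning excludes no value of $Z_j$. Also, given the other counts, the law of the revealed positions does not depend on $Z_j$. Hence $Z_j$ still has law $\nu$, and the entries equal to $j$ form a uniform $Z_j$-subset of the remaining positions.

The conditional mean of $\sigma_j(\xi,w)$ over subsets of size $z$ is a polynomial in $z$ of degree at most $2h$. Indeed, a monomial in $\ell$ of the membership bits has mean proportional to $(z)_\ell$, as in [15]. This polynomial is nonnegative on $\{0,\dots,z^*\}$, so Lemma 13 gives
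$$\mathbb E\big[(Z_j-\kappa)\,\sigma_j(\xi,w)\,\mathbf 1[\mathcal E_j]\big]\ge0.$$

If $\mathcal E_j$ fails, then $\mathcal B$ holds. Moreover $Z_j-\kappa\ge-1$ always. Summing over $j$ and using (11), we obtain
$$\mathbb E\,p(\xi,w)\ge\sum_{j=1}^L\mathbb E\big[(Z_j-\kappa)\,\sigma_j(\xi,w)\big]\ge-6m\Pr[\mathcal B]\ge-O(1/h).$$
By (10), it follows that $\gamma\le\xi+O(1/h)=1-D/L+O(1/h)$. This proves Lemma 6. ∎

## 5 Conclusion

For kRSP in digraphs with $k$ part of the input, we determined the constant pairs $\alpha,\beta\ge1$ that cost-independent linear or semidefinite relaxations of polynomial size can achieve. They are exactly the pairs with $1/\alpha+1/\beta\le1$, and the flow LP achieves all of them. Every other pair requires size $2^{|V|^{\Omega(1)}}$, already for acyclic digraphs with $0/1$ costs and delays. Since the path systems of $G_n$ are perfect matchings, the same holds for minimum-cost bipartite perfect matching with at most $D$ red edges.

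The construction needs $k$ to grow, and it says nothing about fixed $k$. It also does not cover edge-disjoint paths in undirected graphs, where a free edge going down a level could be used to go up. The best value of the exponent $\delta$ remains open.
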